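# The Price of Truncation Bias in Functional Differential Graph Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to recover the differential graph of two multivariate Gaussian processes with $p$ components when the individual graphs may be dense. Truncating the curves to finitely many scores leaves a bias of size $\nu_2$ on the non-edges. With $R=p^2\nu_2$, the guarantee of Zhao, Wang and Kolar (2022) for their FuDGE estimator asks for order $(1+R)^4\log p$ samples. We show that a dependence on $R$ is unavoidable under their assumptions, and that the correct exponent is one. With the other parameters fixed, the minimax sample size has exact order $R/\log^2R$ when $\log^2p\le R\le\sqrt p$. We determine it within one logarithmic factor for all $R$ up to order $p$. The upper bound comes from running FuDGE on suitably shrunken covariance matrices. The lower bound holds even for estimators that see the entire curves. Finally, we show that no polynomial decay of the bias in the number of scores prevents the sample size from growing as a power of $p$.

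## 1. Introduction

Suppose that $p$ curves, such as the signals from $p$ EEG electrodes, are recorded for each of $n$ subjects in each of two groups. The functional differential graph of Zhao, Wang and Kolar (2022), henceforth ZWK, joins two curves when their conditional dependence differs between the groups. Their estimator, FuDGE, keeps $M$ scores per curve and directly estimates the difference $\Delta^M$ of the two precision matrices of the scores. Its appeal is that order $\log p$ samples can suffice even when both graphs are dense.

Unlike in the vector-valued problem, the target of this procedure is not sparse. Discarding scores spreads each true change over the non-edges, so the blocks of $\Delta^M$ there are only bounded by a bias $\nu_2(M)$. This bias enters the error bound of ZWK multiplied by $p^2$, because the proof adds it up over all pairs of nodes. ZWK note that high-dimensional consistency remains possible if $\nu_2$ decays quickly. It is natural to suspect that the factor $p^2$ is an artifact of the proof. We show that it is not.

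Let $R=p^2\nu_2$, and let $n^*$ be the minimax sample size for exact recovery, with the sparsity, signal strength and number of scores held fixed. Our contributions are as follows.

- We modify FuDGE so that the fourth power of $R$ in its sample size becomes a slightly sublinear term (Theorem 1).
- We prove a lower bound for all estimators, which gives
$$n^*\asymp R/\log^2R\qquad\text{for }\log^2p\le R\le\sqrt p$$
(Theorem 2 and Corollary 3). For example, at $\nu_2=p^{-3/2}$ the existing guarantee needs order $p^2\log p$ samples, while $n^*\asymp\sqrt p/\log^2p$.
- We show that increasing $M$ does not remove the obstruction. For every $a>0$, a power of $p$ samples is needed even if $\nu_2(M)\le M^{-a}$ for all $M$ (Theorem 4).

### 1.1 Related Work

Direct estimation of a sparse difference of precision matrices was developed by Zhao, Cai and Li (2014) and Yuan et al. (2017). Tugnait (2023) treats vector-valued nodes, and Zhao, Ma and Kolar (2024) give a minimax rate for sparse differences of bounded $\ell_1$ norm. Na, Kolar and Koyejo (2021) allow a dense low-rank component in the difference, but need order $p\log p$ samples. For a single functional graph, Qiao, Guo and James (2019) work with finitely many scores, while Waghmare, Masak and Panaretos (2023) avoid truncation when the graph itself is sparse. We know of no earlier lower bound in terms of the truncation bias.

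Our estimator is related to spectral transformations for regression with a sparse plus a dense signal (Chernozhukov, Hansen and Liao, 2017; Ćevid, Bühlmann and Meinshausen, 2020). Lemma 5 is a form of the deterministic equivalent for ridge resolvents; see Cheng and Montanari (2024). Pairing Chebyshev approximation with moment matching follows Wu and Yang (2019).

The closest lower bound is that of Kong and Valiant (2018). They show that estimating a residual variance to accuracy of order $\epsilon$ in dimension $d$, with unknown covariance, needs $f(1/\epsilon)d^{1-\sqrt\epsilon}$ samples for an unspecified $f$. We share their idea of hiding a regression coefficient in directions of low variance. Our setting has two samples whose precision matrices must agree entrywise to order $R/p^2$, and the number of matched moments must grow with $n$. Lemma 7 supplies the nonasymptotic bound needed for this.

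### 1.2 Notation

For a matrix $A$, we write $|A|_\infty$ and $|A|_1$ for the entrywise norms, $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. For vectors, $|\cdot|$ is the Euclidean norm. Total variation distance is denoted by TV. The positive constants $c,C$ may change between occurrences. They depend only on the parameters declared fixed, and they are absolute in Appendix B.

## 2. Functional Differential Graphs with Truncation Bias

### 2.1 Signal and Bias

Let $X$ and $Y$ be centered Gaussian processes, each with $p$ components in $L^2[0,1]$. We observe $n$ independent, fully recorded copies of each. Fix a known orthonormal basis. Let $\Sigma^{X,M}$ be the covariance matrix of the first $M$ scores of all components of $X$, and define $\Sigma^{Y,M}$ similarly. Put
$$\Delta^M=(\Sigma^{X,M})^{-1}-(\Sigma^{Y,M})^{-1},$$
with $M\times M$ blocks $\Delta^M_{jl}$.

Following ZWK, the pair is *comparable* if $X_j$ and $Y_j$ span the same space for every $j$ and, for every $j\ne l$, the sequence $\|\Delta^M_{jl}\|_F$ either tends to zero or has a positive lower limit. The pairs with a positive lower limit form the edge set $E_\Delta$. The signal and the bias are
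$$\nu_1(M)=\min_{\{j,l\}\in E_\Delta}\|\Delta^M_{jl}\|_F,\qquad \nu_2(M)=\max_{\{j,l\}\notin E_\Delta}\|\Delta^M_{jl}\|_F,$$
where the maximum includes $j=l$.

We say that the pair is *$\beta$-regular* if the following holds uniformly over the nodes. The sum of the covariance operators of $X_j$ and $Y_j$ has the given basis as its eigenbasis, with eigenvalues of order $i^{-\beta}$ and gaps of order at least $i^{-\beta-1}$. Our lower bounds use the cosine basis. For that basis, regularity implies Assumption 3 of ZWK, and the scores are their default pooled principal component scores.

### 2.2 The Parameter Space

Let $\mathcal P$ be the set of comparable pairs that satisfy the following.

**Assumption 1.** Both $\Sigma=\Sigma^{X,M}$ and $\Sigma=\Sigma^{Y,M}$ have $|\Sigma|_\infty\le\kappa$ and $\lambda_{\min}(\Sigma)\ge1/\kappa$.

**Assumption 2.** $|E_\Delta|\le s$, $\nu_1(M)\ge\nu_1$ and $\nu_2(M)\le\nu_2$.

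These are the quantities that control the recovery theorem in Section 4.1 of ZWK. We fix $M\ge1$, $s\ge2$, $\nu_1\in(0,0.4]$, $\beta>1$ and $\kappa\ge C_0M^\beta$, where $C_0$ is a large absolute constant. We let $p$ be sufficiently large, allow $\nu_2$ to depend on $p$, and set
$$R=p^2\nu_2,\qquad n^*=\min\Big\{n:\ \sup_{\hat E}\inf_{\mathcal P}P(\hat E=E_\Delta)\ge2/3\Big\}.$$

The squared error bound of ZWK contains a term of order $\sqrt{\log p/n}\,(1+|\Delta^M|_1)\,p^2\nu_2$, and $|\Delta^M|_1$ can be of order $R$. Their guarantee over $\mathcal P$ therefore requires $n\gtrsim(1+R)^4\log p$.

## 3. FuDGE with Shrunken Covariances

We drop the superscript $M$ from covariance matrices.

### 3.1 A Shift That Preserves the Difference

For $t\ge0$, let
$$\Sigma_t=\Sigma(I+t\Sigma)^{-1}=(\Sigma^{-1}+tI)^{-1}.$$
Adding $tI$ to both precision matrices leaves their difference unchanged. Hence, for every $t$,
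$$\Sigma^X_t\Delta^M\Sigma^Y_t=\Sigma^Y_t-\Sigma^X_t.\tag{1}$$
FuDGE uses the case $t=0$. A positive $t$ damps the effect of the bias. Since $\Sigma_t^2\preceq\Sigma/(4t)$, every matrix $D$ satisfies
$$|\Sigma_t^XD\Sigma_t^Y|_\infty\le\kappa\|D\|_F/(4t).\tag{2}$$
The non-edge part of $\Delta^M$ has Frobenius norm at most $p\nu_2$, so we want $t$ of order $p\nu_2$.

### 3.2 Estimating the Shrunken Covariance

Let $\mathbf X$ be the $n\times pM$ matrix of scores from one group, and put
$$S=\mathbf X^\top\mathbf X/n,\qquad \hat\mu(u)=n^{-1}\operatorname{tr}(I+u\mathbf X\mathbf X^\top/n)^{-1}.$$
For $t>0$, define
$$\hat u=\operatorname*{argmin}_{u\in[t,2t]}|u\hat\mu(u)-t|,\qquad \hat\Sigma_t=\frac{\hat u}{t}\,S(I+\hat uS)^{-1}.\tag{3}$$
By Lemma 5, this estimates $\Sigma_t$ entrywise at the parametric rate when $t\le c_0n/\operatorname{tr}\Sigma$, for an absolute constant $c_0$.

We reach larger values of $t$ by extrapolation. Given $k\ge1$ and $0<t_0\le t/2$, set
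$$t_i=t_0\frac{i^2}{k^2},\qquad P=\prod_{i=1}^k\frac{1+\sqrt{t_i/t}}{1-\sqrt{t_i/t}},\qquad w_i=\frac{2(-1)^{k-i}}{(P+P^{-1})(t/t_i-1)}\binom{k+i}{i}\binom ki.\tag{4}$$
Let $\tilde\Sigma$ be a positive semidefinite matrix closest to $\sum_{i=1}^kw_i\hat\Sigma_{t_i}$ in the norm $|\cdot|_\infty$. This projection is the one used by Datta and Zou (2017).

### 3.3 The Estimator

Compute $\tilde\Sigma^X$ and $\tilde\Sigma^Y$ in this way, and minimize the FuDGE objective
$$\mathcal L(\Delta)+\lambda_n\sum_{j,l}\|\Delta_{jl}\|_F,\qquad \mathcal L(\Delta)=\operatorname{tr}\Big[\tfrac12\tilde\Sigma^Y\Delta^\top\tilde\Sigma^X\Delta-\Delta^\top(\tilde\Sigma^Y-\tilde\Sigma^X)\Big].$$
Let $\hat E$ consist of the pairs $j<l$ whose block in the minimizer has Frobenius norm above $\nu_1/2$. For a small constant $\delta\in(0,1)$ and a constant $C_1$, both chosen in Appendix A.1, we use
$$t=\frac{R+1}{\delta p},\quad t_0=\min\Big\{\frac t2,\frac{c_0n}{\kappa pM}\Big\},\quad k=\Big\lceil\sqrt{t/t_0}\,\log\frac{2\kappa}\delta\Big\rceil,\quad\lambda_n=C_1\delta.$$
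Each step is a monotone scalar search or a convex program.

## 4. Theoretical Properties

### 4.1 A Guarantee for the Estimator

**Theorem 1.** *There are constants $c,C$ such that the following holds. If $R\le cp$ and*
$$n\ge C\Big\{\log p+\frac{R}{\log^2(e+R/\log p)}\Big\},$$
*then $P(\hat E=E_\Delta)\ge1-1/p$ for every pair in $\mathcal P$.*

*Proof.* See Appendix A.1.

### 4.2 A Lower Bound for All Estimators

**Theorem 2.** *There is a constant $c$ such that*
$$n^*\ge c\Big\{\log p+\frac R{\log^3(e+R)}\Big\}\quad\text{if }R\le p,\qquad\qquad n^*\ge\frac{cR}{\log^2(e+R)}\quad\text{if }R\le\sqrt p.$$
*Both bounds remain true when $\mathcal P$ is restricted to $\beta$-regular pairs with at most two edges and with $\nu_2(M')=0$ for all sufficiently large $M'$.*

*Proof.* See Appendix A.2.

In the hard instances, a true edge between nodes 3 and 4 produces a small dense bias on the other nodes. Order $n$ latent factors amplify that bias until it imitates an edge between nodes 1 and 2. The two theorems combine as follows.

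**Corollary 3.** *If $R\le\log p$, then $n^*\asymp\log p$. If $\log^2p\le R\le\sqrt p$, then $n^*\asymp R/\log^2R$. If $\sqrt p\le R\le cp$, then $R/\log^3R\lesssim n^*\lesssim R/\log^2R$.*

Thus a sample size polylogarithmic in $p$ is possible exactly when $\nu_2$ is at most $p^{-2}$ times a polylogarithmic factor.

### 4.3 Bias That Decays with the Number of Scores

Theorem 2 constrains the bias at a single truncation level. The next result constrains it at every level.

**Theorem 4.** *Fix $\beta>1$ and $a>0$. There are constants $c,C$ such that the following holds whenever $n\le cp^{1/(2+3\beta+6a)}$. Every estimator fails with probability greater than $1/3$ on some comparable, $\beta$-regular pair with at most two edges that satisfies, for every $M\ge1$ and in both groups,*
$$\nu_1(M)\ge0.4,\qquad\nu_2(M)\le M^{-a},\qquad|\Sigma^M|_\infty\le C,\qquad\lambda_{\min}(\Sigma^M)\ge cM^{-(2\beta+a+1)}.$$

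*Proof.* See Appendix A.3.

## 5. Discussion

The quantity $p^2\nu_2$ in the analysis of FuDGE measures a real statistical cost, and that cost is nearly linear.

Our bounds do not match everywhere. They differ by at most a factor of order $(\log\log p)^2$ for $\log p<R<\log^2p$, and by a factor of order $\log p$ for $R>\sqrt p$. The second gap comes only from measuring the bias by a maximum. Suppose instead that $\nu_2$ bounds the root mean square of the non-edge blocks. The proof of Theorem 1 is then unchanged, and version (a) of the construction in Appendix A.2 has non-edge Frobenius norm at most $Cn\log^2(en)/p$. This gives $n^*\asymp R/\log^2R$ throughout $\log^2p\le R\le cp$. We have not optimized the dependence on $M$, $s$ and $\nu_1$, or the exponent in Theorem 4.

Like ZWK, we place no bound on the largest eigenvalue of the covariance, and our hard instances have largest eigenvalue of order $p/n$. If that eigenvalue is bounded by a constant, the argument of Appendix A.1 with $t=0$ shows that ordinary FuDGE tolerates $\nu_2\le c/p$ with order $\log p$ samples. The cost identified here therefore arises when truncation meets many shared sources of variation.

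## Appendix A. Main Technical Proofs

### A.1 Proof of Theorem 1

**Step 1: covariance error.** Let $\ell=\log(e+R/\log p)$, and suppose that $n\ge A(\log p+R/\ell^2)$. The constant $A$ is chosen after $\delta$. We have
$$k\le C_2\big(1+\sqrt{(R+1)/n}\big)\le C_2+\ell/8$$
for large $A$, where $C_2$ does not depend on $A$. Also,
$$n/\log p\ge A\{1+(e^\ell-e)/\ell^2\}\ge cAe^{\ell/2}.$$
Since $6^{1/8}<e^{1/4}$, it follows that $6^k\sqrt{\log p/n}\le C6^{C_2}/\sqrt A$.

Each $t_i$ is at most $c_0n/\operatorname{tr}\Sigma$. Apply Lemma 5 with $x=C\log p$ to every $t_i$ and to all sums and differences of two coordinate vectors. With probability at least $1-1/p$, both groups satisfy
$$\max_i|\hat\Sigma_{t_i}-\Sigma_{t_i}|_\infty\le C\sqrt{\log p/n}.$$
On this event, Lemma 6 gives $|\sum_iw_i\hat\Sigma_{t_i}-\Sigma_t|_\infty\le2\delta$ when $A$ is large. Hence $|\tilde\Sigma-\Sigma_t|_\infty\le4\delta$, and
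$$|\tilde\Sigma^Y\otimes\tilde\Sigma^X-\Sigma_t^Y\otimes\Sigma_t^X|_\infty\le C\delta.\tag{5}$$
In the rest of the proof, constants do not depend on $\delta$.

**Step 2: recovery.** We use the standard argument for decomposable penalties (Negahban et al., 2012). Let $\Delta^0$ keep only the edge blocks of $\Delta^M$, of which there are at most $2s$. Then $|\Delta^0|_1\le2sM^2\kappa$ and $\|\Delta^M-\Delta^0\|_F\le p\nu_2\le\delta t$.

By (1), (2) and (5), every block of
$$\nabla\mathcal L(\Delta^0)=\tilde\Sigma^X\Delta^0\tilde\Sigma^Y-(\tilde\Sigma^Y-\tilde\Sigma^X)$$
has Frobenius norm at most $C\delta$. Choose $C_1$ so that this is at most $\lambda_n/2$.

Write $\|H\|_{1,F}=\sum_{j,l}\|H_{jl}\|_F$ and $\mathcal Q(H)=\operatorname{tr}(\tilde\Sigma^YH^\top\tilde\Sigma^XH)\ge0$. If the objective at $\Delta^0+H$ is at most its value at $\Delta^0$, then
$$\tfrac12\mathcal Q(H)+\tfrac12\lambda_n\|H\|_{1,F}\le2\lambda_n\sqrt{2s}\,\|H\|_F.$$
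In particular, $\|H\|_{1,F}\le4\sqrt{2s}\,\|H\|_F$.

The condition $R\le cp$ ensures $t\le1$, so $\lambda_{\min}(\Sigma_t)\ge(\kappa+1)^{-1}$. By (5), for small $\delta$,
$$\mathcal Q(H)\ge(\kappa+1)^{-2}\|H\|_F^2-C\delta M^2\|H\|_{1,F}^2\ge\tfrac12(\kappa+1)^{-2}\|H\|_F^2.$$
Therefore $\|H\|_F\le8(\kappa+1)^2\sqrt{2s}\,C_1\delta$, which is less than $\nu_1/2$ for small $\delta$. The sublevel set is thus compact and a minimizer exists. Thresholding any minimizer at $\nu_1/2$ returns $E_\Delta$. ∎

### A.2 Proof of Theorem 2

We build two priors, indexed by $\rho\in\{0,1/2\}$, that disagree about the edge $\{1,2\}$. All constants in Steps 1–4 are absolute.

Let $N=2n$, $k=\lceil\log(eN)\rceil\le N$ and $m=C_3N$, where $C_3$ is a large integer. Put $K=4k$, $r=K+m$ and $\Lambda=\lfloor(p-4)/(2r)\rfloor$. We assume that $\Lambda\ge k^2$ and verify this in Step 5.

**Step 1: a latent model.** For $0\le i<2k$, let
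$$\theta_i=\cosh(1/k)-\cos(\pi i/k)\in(0,2.2),\qquad\omega=\frac{\sinh(1/k)}{2k}.$$
Sum the Poisson kernel $\sinh u/(\cosh u-\cos\phi)=\sum_{j\in\mathbb Z}e^{-u|j|}e^{\mathrm ij\phi}$ over the points $\phi=\pi i/k$, with $u=1/k$. This gives
$$\sum_i\frac\omega{\theta_i}=h:=\coth1,\qquad\sum_i(-1)^i\frac\omega{\theta_i}=h':=\frac1{\sinh1}>0.8,\qquad\sum_i\frac1{\theta_i}\le3k^2.\tag{6}$$
Since $\theta_i^j$ is a trigonometric polynomial of degree $j$ in $\pi i/k$, we also have
$$\sum_i(-1)^i\theta_i^j=0\qquad(0\le j<k).\tag{7}$$

Let $\gamma=2$ in group $X$ and $\gamma=1$ in group $Y$. Draw $(x_1,x_2)\sim N(0,(4-\gamma h)^{-1}I)$, and note that $4-\gamma h>1$. For each of the $K$ indices $\alpha=(i,\pm)$, put
$$\theta_\alpha=\theta_i,\qquad x_\alpha=\frac{x_1\pm x_2}{\sqrt2},\qquad\omega_\alpha=\omega\{1\pm\rho(-1)^i\},$$
$$Z_\alpha=\gamma\sqrt{\omega_\alpha}\,x_\alpha+\sqrt{\gamma\theta_\alpha}\,\xi_\alpha,\qquad V_\alpha=Z_\alpha/\sqrt{\theta_\alpha}.$$
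Here the $\xi_\alpha$ are independent standard normal variables. Also draw an independent $\eta\sim N(0,I_m)$.

By (6), $I\preceq\operatorname{Cov}(V)\preceq CI$. Up to an additive constant, minus twice the log density of $(x_1,x_2,Z,\eta)$ is
$$4(x_1^2+x_2^2)+2\gamma\rho h'x_1x_2-2\sum_\alpha\sqrt{\omega_\alpha/\theta_\alpha}\,V_\alpha x_\alpha+|V|^2/\gamma+|\eta|^2.\tag{8}$$
Only the second and fourth terms depend on the group.

**Step 2: the first scores.** The first scores at nodes 1 and 2 are $x_1$ and $x_2$. The first scores $(x_3,x_4)$ at nodes 3 and 4 are independent of the latent model. Their precision matrix is $I$ in $X$, and has unit diagonal and off-diagonal entry $1/2$ in $Y$.

We now define the vector $B$ of first scores at nodes $5,\dots,p$. By the theorem of Kashin (1977), there is an orthogonal $r\times r$ matrix $O$ with $|v|_1+|Ov|_1\ge c\sqrt r\,|v|$ for all $v$. By duality, every unit vector $q$ can be written as
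$$q=q'+O^\top q'',\qquad |q'|_\infty,\ |q''|_\infty\le C/\sqrt r.$$
Form $U\in\mathbb R^{(p-4)\times r}$ by stacking $\Lambda$ copies of the pair $(I_r,O)$, dividing by $\sqrt{2\Lambda}$ and padding with zero rows. Then $U^\top U=I$. Put $P_\perp=I-UU^\top$.

Let $Q$ be a Haar orthogonal $r\times r$ matrix, and denote its first $K$ columns by $q_\alpha$. The matrix $Q$ is a parameter, shared by all observations in both groups. We choose vectors $f_\alpha$ with $U^\top f_\alpha=q_\alpha$ and $|f_\alpha|\le C$ in one of two ways.

- **(a)** Take $f_\alpha=Uq_\alpha$. Condition the prior on the event $\max_\alpha|f_\alpha|_\infty^2\le C\log r/(\Lambda r)$. By concentration on the sphere, this event has probability at least $0.99$.
- **(b)** Form $f_\alpha$ by stacking $\Lambda$ copies of $\sqrt{2/\Lambda}\,(q'_\alpha,q''_\alpha)$ and padding with zeros. Then $|f_\alpha|_\infty^2\le C/(\Lambda r)$.

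With an independent $\epsilon\sim N(0,I_{p-4})$, set
$$B=\sqrt\Lambda\,UQ\begin{pmatrix}Z-J\\ \eta\end{pmatrix}+P_\perp\epsilon,\qquad J_\alpha=\Lambda^{-1/2}f_\alpha^\top P_\perp\epsilon.$$
In version (a), $J=0$. In both versions, $(Z,\eta,P_\perp\epsilon)\mapsto B$ is a linear bijection that is the same for the two groups, and $f_\alpha^\top B=\sqrt\Lambda Z_\alpha$. Thus $V=FB$, where $F_{\alpha j}=f_{\alpha j}/\sqrt{\Lambda\theta_\alpha}$.

By (6), $\|F\|_F^2\le Ck^2/\Lambda\le C$. Moreover, $\nu:=\max_j\sum_\alpha F_{\alpha j}^2$ satisfies
$$\nu\le Cn\log^3(en)/p^2\ \text{ in (a)},\qquad\nu\le Cn\log^2(en)/p^2\ \text{ in (b)}.\tag{9}$$
By (8), the likelihood ratio of the first scores is
$$dP_Y/dP_X\propto\exp\big(\rho h'x_1x_2-\tfrac12x_3x_4-\tfrac14|FB|^2\big).\tag{10}$$
Hence $\Delta^1_{12}=\rho h'$ and $\Delta^1_{34}=-1/2$. Apart from these entries and their transposes, every entry of $\Delta^1$ is at most $\nu/2$ in absolute value.

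The first scores have variances at most $C$. Indeed, the rows of $\sqrt\Lambda UQ$ have norm at most one, $\operatorname{Cov}(Z)\preceq CI$, and $E|J|^2\le CK/\Lambda\le C$. Their covariance matrix also has smallest eigenvalue at least an absolute constant $c_*\in(0,2/3)$. This follows from (8), because $|V|$, $|\eta|$ and $|P_\perp\epsilon|$ are all at most $C|B|$.

**Step 3: the remaining scores.** We now arrange for the dense term in (10) to be the truncation bias of the edge $\{3,4\}$. Fix $\varsigma\in(0,1]$ and put $\tau=1/(4-\varsigma^2)$. For Theorem 2, take $\varsigma=1$.

In group $X$, given the first scores, let $A$ and $A'$ be independent $N(V,\varsigma^2I_K)$ vectors. In group $Y$, reweight this conditional law by $\exp(-\tau A^\top A')$. The normalizing factor is proportional to
$$\exp\{-\tau|V|^2/(1+\tau\varsigma^2)\}=\exp(-|V|^2/4).$$
It cancels the last term of (10), so the joint likelihood ratio is
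$$dP_Y/dP_X\propto\exp\big(\rho h'x_1x_2-\tfrac12x_3x_4-\tau A^\top A'\big).\tag{11}$$

In group $Y$, the conditional means are $V/(1+\tau\varsigma^2)$, and the conditional covariance has eigenvalues $\varsigma^2/(1\pm\tau\varsigma^2)$. Let $\Xi$ be the average of $\operatorname{Cov}(A)$ over the two groups. By symmetry it is also the average of $\operatorname{Cov}(A')$, and $I/2\preceq\Xi\preceq CI$.

Let $L=\max\{M,C_4n^6\}$ for a large integer $C_4$. Take further independent Haar parameters $Q_3,Q_4\in O(L)$ and independent standard normal vectors $\eta',\eta''\in\mathbb R^{L-K}$. Set
$$W_3=Q_3(\Xi^{-1/2}A,\eta'),\qquad W_4=Q_4(\Xi^{-1/2}A',\eta'').$$
For $j\in\{3,4\}$ and $L<i\le2L$, the $i$th score at node $j$ is $(c_*i^{-\beta})^{1/2}W_{j,i-L}$. Every other score of index $i\ge2$ is an independent $N(0,c_*i^{-\beta})$ variable.

At each node, the sum of the two covariance operators is diagonal. Its first eigenvalue lies in $[2c_*,C]$, and the others equal $2c_*i^{-\beta}$. The pair is therefore $\beta$-regular, and both marginal covariance operators are injective.

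By (11), for $M'\ge2L$ the nonzero part of $\Delta^{M'}$ does not depend on $M'$. It is supported on the pair $\{3,4\}$ and, when $\rho=1/2$, on the pair $\{1,2\}$. So the processes are comparable, and these pairs form $E_\Delta$. Since $M\le L$, the matrix $\Delta^M$ is $\Delta^1$ padded with zeros. The pair thus belongs to $\mathcal P$ whenever $\nu\le\nu_2$.

**Step 4: the two mixtures are close.** Condition on $Q$, on the first scores and on all copies of $(A,A')$. By Lemma 8, replacing all copies of $W_3$ and $W_4$ by independent white noise costs at most $CN^2K/\sqrt L\le0.02$ in TV, on average. After this replacement, only the first scores carry information about $\rho$.

In version (a), removing the conditioning of $Q$ costs at most $0.01$. In version (b), we replace $J$ by zero. Given $(x_1,x_2,P_\perp\epsilon,Q)$, this shifts the mean of the Gaussian vector $Z-J$. The total Kullback–Leibler divergence is therefore at most
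$$N\sum_\alpha\frac{EJ_\alpha^2}{2\theta_\alpha}\le\frac{CNk^2}\Lambda\le\frac{Cn^2k^2}p.$$
By Pinsker's inequality, the cost in TV is at most $0.01$ if $nk\le c\sqrt p$.

Now $J=0$ and $Q$ is Haar. Stack the $N$ observations, using bold letters for the resulting columns. The conditional law of $[\mathbf Z,\boldsymbol\eta]Q^\top$ depends on $[\mathbf Z,\boldsymbol\eta]$ only through
$$G=\sum_\alpha\mathbf Z_\alpha\mathbf Z_\alpha^\top+\sum_{b=1}^m\boldsymbol\eta_b\boldsymbol\eta_b^\top.$$
The data are thus obtained from $(\mathbf x_1,\mathbf x_2,G)$ by a randomization that does not depend on $\rho$. Lemma 7 bounds the remaining TV by $0.01$ when $C_3$ is large.

Altogether, the two mixtures are within $0.07$ in TV. Every estimator therefore errs with probability greater than $1/3$ on some pair in the support of one of the priors.

**Step 5: conclusion.** For $R\le p$, use version (a) with $n\le cR/\log^3(e+R)$. For $R\le\sqrt p$, use version (b) with $n\le cR/\log^2(e+R)$. If $c$ is small, then $\Lambda\ge k^2$, and (9) gives $\nu\le\nu_2$. In the second case we also have the required bound on $nk$.

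For the term $\log p$, let the first scores have precision $I$ in $X$ and $I+(e_1e_j^\top+e_je_1^\top)/2$ in $Y$, where $j\in\{2,\dots,p\}$ is unknown. Let all later scores be independent $N(0,c_*i^{-\beta})$ variables. These pairs have no bias, and the Kullback–Leibler divergence of each $Y$ from $X$ is at most one. Fano's inequality gives $n^*\ge c\log p$. ∎

### A.3 Proof of Theorem 4

Use version (a) with $L=C_4n^6$ and $\varsigma^2=c'L^{-(\beta+a+1)}$, for a small $c'$. The assumed bound on $n$ gives $\Lambda\ge k^2$, and Step 4 holds for every $\varsigma\in(0,1]$. It remains to check the conditions at every level $M$.

The variances are bounded. After the factors $(c_*i^{-\beta})^{1/2}$ are removed, the scores have precision at most $CI$ if $M\le L$, and at most $C\varsigma^{-2}I$ otherwise. This gives the eigenvalue bound. For $M\ge2L$ the bias is zero, so suppose that $M<2L$.

Let $w_3,w_4$ be the retained coordinates of $W_3,W_4$. Under $X$, given the retained scores, $(A,A')$ is Gaussian with covariance $\mathcal C\preceq\varsigma^2I$ and mean $y=(\bar A,\bar A')$. Here $\bar A$ is linear in $(V,w_3)$ and $\bar A'$ is linear in $(V,w_4)$.

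Both linear maps have norm at most $C$. To see this, note that the conditional mean of $(A-V,\eta')$ minimizes $\varsigma^{-2}|A-V|^2+|\eta'|^2$ subject to the observed value of $w_3$. Some feasible point has norm at most $C(|w_3|+|V|)$, so the minimizer satisfies $|\bar A-V|\le C(|w_3|+|V|)$. The same argument applies to $\bar A'$.

Take the conditional expectation of (11). The quadratic form of $\Delta^M$ is then
$$2\rho h'x_1x_2-x_3x_4-y^\top\mathcal T(I+\mathcal C\mathcal T)^{-1}y,\qquad\mathcal T=\tau\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$
In particular, $\nu_1(M)\ge0.4$. The matrix in the last term differs from $\mathcal T$ by at most $C\varsigma^2$ in operator norm. Also, $y^\top\mathcal Ty=2\tau\bar A^\top\bar A'$ has no term quadratic in $w_3$ alone or in $w_4$ alone. Recalling that $V=FB$, we obtain the following Frobenius bounds for the nonzero non-edge blocks:

- $C\nu$ among nodes $5,\dots,p$;
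- $C\sqrt\nu\,L^{\beta/2}$ between those nodes and nodes 3 and 4;
- $C\varsigma^2L^{\beta+1}$ for the diagonal blocks of nodes 3 and 4.

By (9), $\nu\le Cn^4/p^2$. All three bounds are therefore at most $(2L)^{-a}\le M^{-a}$, provided that $c'$ is small and $Cn^{2+3\beta+6a}\le p$. ∎

## Appendix B. Lemmas and Their Proofs

**Lemma 5.** *There are absolute constants $c_0,C$ with the following property. Let the rows of $\mathbf X$ be independent $N(0,\Sigma)$ vectors, let $0<t\le c_0n/\operatorname{tr}\Sigma$, and let $1\le x\le c_0n$. For every fixed $v$, with probability at least $1-Ce^{-x}$,*
$$|v^\top(\hat\Sigma_t-\Sigma_t)v|\le C\,v^\top\Sigma v\,\sqrt{x/n}.$$

*Proof.* Put $\sigma^2=v^\top\Sigma v$ and $\mu(u)=E\hat\mu(u)$, and take $c_0\le1/16$. We have $1\ge\mu(u)\ge1-u\operatorname{tr}\Sigma/n$, so $\mu(2t)\ge3/4$. Hence some $u_*\in[t,2t]$ satisfies $u_*\mu_*=t$, where $\mu_*=\mu(u_*)\ge1/2$.

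Up to a constant, $n\hat\mu(u)$ equals $\operatorname{tr}(I+uS)^{-1}$. By the Sherman–Morrison formula, replacing one row changes this by at most one. The bounded differences inequality gives
$$P\big(|\hat\mu(u)-\mu(u)|>\sqrt{x/n}\big)\le2e^{-2x},\qquad\operatorname{Var}\{n\hat\mu(u)\}\le n/4.\tag{12}$$
Let $f=v^\top S(I+u_*S)^{-1}v$.

*Mean.* Rotate so that $\Sigma=\operatorname{diag}(\sigma_j)$, and write the columns of $\mathbf X$ as $\sqrt{\sigma_j}z_j$. Put $\alpha_j=u_*\sigma_j/n$ and $H=(I+\sum_j\alpha_jz_jz_j^\top)^{-1}$. Then $f=n^{-1}v^\top\mathbf X^\top H\mathbf Xv$. The cross terms have mean zero by sign symmetry, so
$$Ef=n^{-1}\sum_j\sigma_jv_j^2\,E(z_j^\top Hz_j).$$
Let $H_{-j}$ omit the $j$th term, and put $q_j=z_j^\top H_{-j}z_j$. Then $z_j^\top Hz_j=q_j/(1+\alpha_jq_j)$, which is a 1-Lipschitz function of $q_j\ge0$. By (12) and $|\operatorname{tr}H_{-j}-\operatorname{tr}H|\le1$,
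$$E|q_j-n\mu_*|\le\sqrt{2n}+1+\sqrt n/2\le3\sqrt n.$$
Hence $|Ef-\mu_*v^\top\Sigma_tv|\le3\sigma^2/\sqrt n$.

*Concentration.* We use the following bound of Koltchinskii and Lounici (2017). For $n$ independent $N(0,\Gamma)$ vectors with $\|\Gamma\|\le1$, and for $y\ge1$, the sample covariance satisfies $\|\hat\Gamma-\Gamma\|\le C(\sqrt\varepsilon+\varepsilon)$ with probability at least $1-e^{-y}$, where $\varepsilon=(\operatorname{tr}\Gamma+y)/n$.

Apply it with $\Gamma=u_*\Sigma(I+u_*\Sigma)^{-1}$ and $y=c_0n$. For small $c_0$, the event
$$\mathcal E=\big\{I+u_*S\succeq\tfrac12(I+u_*\Sigma),\ v^\top Sv\le2\sigma^2\big\}$$
has probability at least $1-2e^{-c_0n}$. Now
$$f=\min_b\big\{(v-b)^\top S(v-b)+|b|^2/u_*\big\},$$
and the minimizer satisfies $b^\top(S+I/u_*)b\le v^\top Sv$. On $\mathcal E$ it therefore satisfies $b^\top\Sigma b\le4\sigma^2$.

Let $\tilde f$ be the minimum restricted to such $b$. Then $\tilde f=f$ on $\mathcal E$, and $0\le f\le\tilde f\le v^\top Sv$ always. Thus $|Ef-E\tilde f|\le C\sigma^2/\sqrt n$. Moreover, $\tilde f^{1/2}$ is a $3\sigma/\sqrt n$-Lipschitz function of $(z_j)$. Gaussian concentration now gives $|f-Ef|\le C\sigma^2\sqrt{x/n}$ with probability at least $1-Ce^{-x}$.

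*Calibration.* By (12), with probability at least $1-4e^{-2x}$ we have $\hat\mu(2t)\ge1/2$ and $|u_*\hat\mu(u_*)-t|\le2t\sqrt{x/n}$. On $[t,2t]$, the derivative of $u\hat\mu(u)$ is then
$$n^{-1}\operatorname{tr}(I+u\mathbf X\mathbf X^\top/n)^{-2}\ge\hat\mu(2t)^2\ge1/4.$$
It follows that $|\hat u-u_*|\le16t\sqrt{x/n}$. The derivative of $u\,v^\top S(I+uS)^{-1}v$ lies in $[0,v^\top Sv]$. So on $\mathcal E$,
$$|v^\top\hat\Sigma_tv-f/\mu_*|\le32\sigma^2\sqrt{x/n}.$$
Combining the three bounds proves the lemma. ∎

**Lemma 6.** *The weights in (4) satisfy $\sum_i|w_i|\le6^k$. For every $\Sigma\succeq0$,*
$$\Big|\Sigma_t-\sum_iw_i\Sigma_{t_i}\Big|_\infty\le2|\Sigma|_\infty\,e^{-k\sqrt{t_0/t}}.$$

*Proof.* We use a Chebyshev–Markov rational function (Borwein and Erdélyi, 1995). Let
$$\Pi(z)=\prod_i\frac{1+\sqrt{t_i}z}{1-\sqrt{t_i}z},\qquad\Phi(-z^2)=\frac{\Pi(z)+\Pi(-z)}2.$$
Then $\Phi$ is rational. Also $|\Phi(x)|\le1$ for $x\ge0$, because $|\Pi|=1$ on the imaginary axis. Its partial fraction expansion is
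$$\Phi(x)=(-1)^k+\sum_i\frac{\varrho_i}{1+t_ix},\qquad\varrho_i=2\prod_{j\ne i}\frac{i+j}{i-j}=(-1)^{k-i}\binom{k+i}i\binom ki.$$
Furthermore,
$$\Phi(-1/t)=\tfrac12(P+P^{-1})\ge\max\big\{1,\tfrac12e^{k\sqrt{t_0/t}}\big\}.$$

Comparing poles and values at infinity gives
$$\frac{1-\Phi(x)/\Phi(-1/t)}{1+tx}=\sum_i\frac{w_i}{1+t_ix}.$$
Multiplying by $x$ and applying this to the eigenvalues of $\Sigma$, we get
$$\pm\Big(\Sigma_t-\sum_iw_i\Sigma_{t_i}\Big)\preceq2e^{-k\sqrt{t_0/t}}\,\Sigma,$$
which implies the entrywise bound. Finally, $|w_i|\le|\varrho_i|\le2^{k+i}\binom ki$, and these bounds sum to at most $6^k$. ∎

**Lemma 7.** *In the model of Step 1 of Appendix A.2, with $m\ge2k$, the laws of $(\mathbf x_1,\mathbf x_2,G)$ at $\rho=0$ and $\rho=1/2$ are within $\sqrt N\{C(N+k)/m\}^{k/2}$ in TV.*

*Proof.* We replace the score for $\rho$ by a much smaller random variable that has the same conditional expectation given $G$.

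Condition on $(\mathbf x_1,\mathbf x_2)$, whose law does not depend on $\rho$. Let $\Gamma$ be the diagonal matrix of the $N$ values of $\gamma$, and put $y_\alpha=\Gamma\mathbf x_\alpha$. The vectors $\mathbf Z_\alpha\sim N(\sqrt{\omega_\alpha}y_\alpha,\theta_\alpha\Gamma)$ are independent. The score for $\rho\in[0,1/2]$ is
$$\mathsf s=\sum_\alpha\frac{\dot\omega_\alpha}{2\sqrt{\omega_\alpha}}\,y_\alpha^\top\zeta_\alpha,\qquad\zeta_\alpha=(\theta_\alpha\Gamma)^{-1}(\mathbf Z_\alpha-\sqrt{\omega_\alpha}y_\alpha),\qquad\dot\omega_{(i,\pm)}=\pm(-1)^i\omega.$$
Put $D_\alpha=I-\theta_\alpha\Gamma$, so that $\|D_\alpha\|\le4$. With $(m)_k=m!/(m-k)!$, define
$$H_\alpha=\frac1{(m)_k}\sum_{b_1,\dots,b_k\text{ distinct}}\ \prod_{l=1}^k\big[(I-\boldsymbol\eta_{b_l}\boldsymbol\eta_{b_l}^\top)D_\alpha\big],\qquad\tilde{\mathsf s}=\sum_\alpha\frac{\dot\omega_\alpha}{2\sqrt{\omega_\alpha}}\,y_\alpha^\top H_\alpha\zeta_\alpha.$$

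**Claim 1.** $E(\mathsf s\mid G)=E(\tilde{\mathsf s}\mid G)$.

For $T\succ0$, let $E_T$ denote expectation after reweighting by $e^{-\operatorname{tr}(TG)/2}$ and normalizing. All columns remain independent and Gaussian under this reweighting. With $\Psi=(T^{-1}+I)^{-1}$ and $\Psi_\alpha=(T^{-1}+\theta_\alpha\Gamma)^{-1}$, completing the square gives
$$E_T\zeta_\alpha=-\sqrt{\omega_\alpha}\,\Psi_\alpha y_\alpha,\qquad E_T(I-\boldsymbol\eta_b\boldsymbol\eta_b^\top)=\Psi,\qquad E_TH_\alpha=(\Psi D_\alpha)^k.$$
Iterating the resolvent identity $\Psi_\alpha=\Psi+\Psi D_\alpha\Psi_\alpha$, we obtain
$$E_T(\mathsf s-\tilde{\mathsf s})=-\frac12\sum_\alpha\dot\omega_\alpha\sum_{j<k}y_\alpha^\top(\Psi D_\alpha)^j\Psi y_\alpha.$$
For each fixed sign in $\alpha=(i,\pm)$, the vector $y_\alpha$ does not depend on $i$. The inner sum is therefore a polynomial in $\theta_i$ of degree less than $k$, and the whole expression vanishes by (7). A finite signed measure on the positive semidefinite cone is determined by its Laplace transform, so the claim follows.

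**Claim 2.** $E|H_\alpha^\top y|^2\le|y|^2\{C(N+k)/m\}^k$ for every fixed $y$.

The vector $H_\alpha^\top y$ is an average of values of a multilinear map $\mathcal F$, evaluated at distinct members of the independent centered family $Y_b=I-\boldsymbol\eta_b\boldsymbol\eta_b^\top$. Terms with different index sets are orthogonal. Hence
$$E|H_\alpha^\top y|^2=\frac1{(m)_k}\sum_{\pi\in S_k}E\big\langle\mathcal F(Y_1,\dots,Y_k),\mathcal F(Y_{\pi(1)},\dots,Y_{\pi(k)})\big\rangle.$$
This sum depends only on the covariance of $Y_1$. That covariance is the same as for a symmetric Gaussian matrix $\mathcal G$ with independent upper-triangular entries, of variance two on the diagonal and one off it.

By Wick's formula, the sum is the squared $L^2$ norm of the projection of $\mathcal F(\mathcal G,\dots,\mathcal G)$ onto the $k$th Wiener chaos (Janson, 1997, Chapter 3). It is therefore at most
$$E|\mathcal F(\mathcal G,\dots,\mathcal G)|^2\le16^k|y|^2E\|\mathcal G\|^{2k}\le|y|^2\{C(N+k)\}^k.$$
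Since $(m)_k\ge(m/2)^k$, the claim follows.

The $\zeta_\alpha$ are centered, independent of each other and independent of $\boldsymbol\eta$. They have covariance at most $I/\theta_\alpha$. Also $\omega_\alpha\ge\omega/2$ and $E|y_\alpha|^2\le4N$. Averaging over $(\mathbf x_1,\mathbf x_2)$ and using (6) and Claim 2,
$$E\tilde{\mathsf s}^2\le4N\sum_\alpha\frac\omega{2\theta_\alpha}\Big\{\frac{C(N+k)}m\Big\}^k\le6N\Big\{\frac{C(N+k)}m\Big\}^k.$$
For any function $\phi(\mathbf x_1,\mathbf x_2,G)$ bounded by one, Claim 1 gives
$$|\partial_\rho E\phi|=|E(\phi\,\tilde{\mathsf s})|\le(E\tilde{\mathsf s}^2)^{1/2}.$$
Integrating over $\rho\in[0,1/2]$ completes the proof. ∎

**Lemma 8.** *Let $\mathbf A\in\mathbb R^{N\times K}$ be fixed, and let $L\ge2(N+K+4)$. Let $\boldsymbol\eta$ be a standard Gaussian $N\times(L-K)$ matrix, and let $Q\in O(L)$ be an independent Haar matrix. Then $[\mathbf A,\boldsymbol\eta]Q^\top$ is within $N(\|\mathbf A\|_F^2+NK)/\sqrt L$ in TV of a standard Gaussian matrix.*

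*Proof.* A standard Gaussian matrix has the same form, with $\mathbf A$ replaced by an independent standard Gaussian matrix $\mathbf A_0$. By rotation invariance, it suffices to compare the Wishart matrix $W=\boldsymbol\eta\boldsymbol\eta^\top$ with its translate by $H=\mathbf A\mathbf A^\top-\mathbf A_0\mathbf A_0^\top$, and then to average over $\mathbf A_0$.

Put $\ell=L-K$. The density of $W$ is continuously differentiable on the space of symmetric matrices. Its logarithmic gradient is $\{(\ell-N-1)W^{-1}-I\}/2$. By the inverse Wishart moment formulas (von Rosen, 1988), each entry of $(\ell-N-1)W^{-1}-I$ has mean zero and variance at most $2/(\ell-N-3)\le4/L$.

Integrating along the translation bounds the TV by $|H|_1/(2\sqrt L)$. The result follows from $|H|_1\le N(\|\mathbf A\|_F^2+\|\mathbf A_0\|_F^2)$. ∎
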